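# How Distant Spikes Limit Pointwise Estimation in Local Hölder Space under Multiplicative and Heavy-Tailed Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines minimax pointwise rates for $r=f^2$ in the model $Y=f(X)U+V$. Here $X$ is uniform, $U$ is standard normal, $V$ has an unknown law, and the three are independent. Suppose that the second moment of $V$ is bounded and that $\int r$ is known. Let $r$ have Hölder smoothness $s$ on a fixed neighborhood of $x_0$ and global $L^2$-smoothness $\alpha\in[0,1/4]$. We prove that the minimax rate for $r(x_0)$ is
$$n^{-\frac{s}{2s+1}}+n^{-\frac{1+4\alpha}{3+4\alpha}}.$$
If $\int r$ is unknown, this is the minimax rate for $r(x_0)-\int r$. In particular, when $r$ is only square-integrable away from $x_0$, local smoothness beyond $s=1$ does not improve the rate. The lower bound hides distant spikes of $r$ in the tail of $V$. It is attained by a wavelet estimator corrected with close pairs of observations. Matching bounds are also obtained for $2\le q<4$ moments of $V$, global smoothness measured in $L^a$ with $q\le a<\infty$, and shrinking neighborhoods.

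## 1. Introduction

In the classical regression model $Y_i=f(X_i)+\varepsilon_i$, estimating $f(x_0)$ is a local problem. If $f$ has Hölder smoothness $s$ near $x_0$, the optimal rate is $n^{-s/(2s+1)}$, whatever $f$ does elsewhere (Stone [1], Tsybakov [2]). Robust methods for heavy-tailed errors were developed by Brown et al. [3] and Chichignoud and Lederer [4].

Chesneau et al. [5] investigated the estimation of $r=f^2$ in the model
$$Y_i=f(X_i)U_i+V_i,\qquad i\in\{1,\dots,n\}.\tag{1}$$
They bounded the integrated risk of wavelet estimators for bounded $f$ and noises with four moments. Malekian et al. [6] studied minimax rates when both noises are Gaussian. Kou, Huang and Guo [7] considered $r\in L^2$ in a local Hölder space, with normal $U_i$ and only two moments for $V_i$. They obtained the pointwise rate $n^{-s/(2s+1)}$ under the further assumption that $Y_i$ is bounded.

With normal $U_i$, that assumption forces $f=0$ almost everywhere, so we remove it. When $V_i$ is independent of $X_i$, some normalization is also needed, since a constant can be moved from $r$ to a normal component of $V_i$. The estimators in [7] use $\mathbb E V_1^2$, but with only two moments this does not allow uniform consistency (Theorem 1). The question that remains is how well one can estimate $r(x_0)-\int r$, or $r(x_0)$ itself when $\int r$ is known.

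We show that this problem is not local. With two moments, a fixed neighborhood and $r$ in a ball of $L^a$, $a\ge2$, the rate is the usual one with $s$ replaced by $\min\{s,a-1\}$. If $r$ also has Besov smoothness $\alpha\le 1/(2a)$ in $L^a$, then $1/a$ is replaced by $1/a-2\alpha$. This is twice the gain suggested by the Sobolev embedding. Linear estimators can at best replace $1/a$ by $1/a-\alpha$. To our knowledge, these rates are new.

Several of our tools come from earlier work. Empirical characteristic functions were used to separate a normal variance from unknown noise in [8–10], and cosine averages were used to estimate the Laplace transform of a variance function in [11]. Second-order U-statistics, and an elbow at smoothness $1/4$, are familiar from nonlinear functionals [12,13]. Shen et al. [14] used close pairs to remove an unknown mean in variance estimation. Here the pairs serve to suppress heavy tails. Our lower bound uses the second moment method for sparse mixtures [15].

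## 2. Assumptions, Function Spaces and Wavelet

Fix $s,L,M,K>0$, $1\le p<\infty$, and
$$2\le q<4,\qquad q\le a<\infty,\qquad 0\le\alpha\le\frac1{2a}.$$
Let $\Omega=[x_0-\rho,x_0+\rho]\subseteq[0,1]$ with $64/n\le\rho\le1/8$, and put $m=n\rho$. The radius $\rho$ may depend on $n$.

The triples $(X_i,U_i,V_i)$ are independent and identically distributed. We use the following assumptions.

- B1: $X_1\sim U(0,1)$ and $U_1\sim N(0,1)$.
- B2: $X_1,U_1,V_1$ are mutually independent.
- B3: $\mathbb E|V_1|^q\le K$.
- B4: $\int_0^1r=r_*$, where $0<r_*<\min\{L,M\}$ is known.
- B5: $\mathbb EV_1^2=\sigma^2$, where $0<\sigma<K^{1/q}$ is known.

They are grouped as
$$G_0=\{\mathrm{B1,B2,B3}\},\quad G_1=G_0\cup\{\mathrm{B4}\},\quad G_2=G_0\cup\{\mathrm{B5}\},\quad G_3=G_1\cup G_2.$$

Put $N=\lceil s\rceil-1$. Let $\mathcal F$ consist of the functions $r\ge0$ on $[0,1]$, extended periodically, such that
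$$\max_{0\le l\le N}|r^{(l)}(x)|\le L,\qquad |r^{(N)}(x)-r^{(N)}(y)|\le L|x-y|^{s-N}\qquad(x,y\in\Omega),\tag{2}$$
$$\|r\|_a\le M,\qquad \|r(\cdot+u)-r\|_a\le2M|u|^\alpha\qquad(u\ne0).\tag{3}$$
Condition (2) defines a local Hölder ball, and (3) a ball of the Besov space $B^\alpha_{a,\infty}$. For $\alpha=0$, (3) only says that $\|r\|_a\le M$. The moment and function space conditions of [7] correspond to $q=a=2$, $\alpha=0$ and fixed $\rho$.

The minimax risk under a set of assumptions $G$ is
$$R_n(G)=\inf_{\hat r}\sup\big\{\mathbb E|\hat r-r(x_0)|^p\big\}^{1/p},$$
where the supremum is over all $r\in\mathcal F$ and all laws of $V_1$ that satisfy $G$. The constants in $\lesssim$, $\gtrsim$ and $\sim$ depend only on the fixed parameters. They do not depend on $\rho$ unless $\rho$ is said to be fixed.

The rates are expressed through
$$b=\frac1a-2\alpha,\qquad T_n=\max\Big\{1,(m^b\rho^{4\alpha})^{\frac1{4-qb}}\Big\},\qquad \varepsilon_n=m^{-1/2}T_n^{2-q/2}.$$
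We also put $\gamma_n=(mT_n^q)^{-1/2}$ and $w_n=\rho^2\gamma_n^2$. Then
$$\varepsilon_n=\gamma_nT_n^2,\qquad T_n^q\le m,\qquad w_n^\alpha\le T_n^2\gamma_n^{1/a}.\tag{4}$$
The second relation follows from $qb\le1$. The third is equivalent to $m^b\rho^{4\alpha}\le T_n^{4-qb}$, so it is an equality when $T_n>1$. For fixed $\rho$,
$$\varepsilon_n\sim n^{-\beta(b)},\qquad \beta(b):=\frac{2(1-b)}{4-qb}.\tag{5}$$
The function $\beta$ is strictly decreasing on $[0,1/a]$, and $\beta(0)=1/2$.

Finally, let $\phi$ be a Daubechies scaling function of sufficiently high order, and let $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$. For some $\ell_0>0$, the projection kernel $\mathcal K_j(x,y)=\sum_k\phi_{j,k}(x)\phi_{j,k}(y)$ satisfies [16, Chapter 8]
$$|\mathcal K_j(x,y)|\lesssim2^jI_{\{|x-y|\le\ell_02^{-j}\}},\qquad \int\mathcal K_j(x,y)(y-x)^l\,dy=I_{\{l=0\}}\quad(0\le l\le N).\tag{6}$$

## 3. Lower Bounds

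We need the following standard result [2, Chapter 2].

**Le Cam's inequality.** Suppose that the target is constant under each of two priors, and that the two constants differ by $\delta$. If the two marginal laws of the data have total variation distance at most $1/4$, then every estimator has maximal mean absolute error at least $3\delta/8$. The condition holds if their $\chi^2$-divergence is at most $1/4$.

If $\varphi_v$ denotes the $N(0,v)$ density, direct integration gives
$$\int\varphi_{(1+u)v}^2/\varphi_v=(1-u^2)^{-1/2},\qquad|u|<1.\tag{7}$$

In the next lemma, a few large responses are caused by the noise under one hypothesis, and by spikes of $r$ outside $\Omega$ under the other.

**Lemma 1.** *Let $T\ge1$, $w>0$ and an integer $J\ge\max\{2,T^q\}$ satisfy*
$$Jw\le\rho/3,\qquad T^2J^{-1/a}w^{-\alpha}\le C_1$$
*for a constant $C_1$. Then there exist $r_0\in\mathcal F$, a finite family $\{r_S\}\subset\mathcal F$ and corresponding noise laws, all satisfying $G_3$, with the following properties. Here $Q_0$ and $Q_S$ are the laws of $(X_1,Y_1)$, and $\mathbb E_S$ is the average over $S$.*

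*(i) The difference $\delta=r_0(x_0)-r_S(x_0)$ does not depend on $S$, and $\delta\gtrsim T^2/J$.*

*(ii) $\chi^2(\mathbb E_SQ_S,Q_0)\le18\rho T^q/J^2$.*

*(iii) If $6nT^qw\le1$, then*
$$1+\chi^2(\mathbb E_SQ_S^{\otimes n},Q_0^{\otimes n})\le\exp\Big\{\frac{18mT^q+36n^2T^{2q}w}{J^2}\Big\}.$$

**Proof.** Let $\kappa>0$ be a sufficiently small constant, and put $t=\kappa T^2$.

- **The functions.** Let $A$ be the union of the blocks $[iJw,(i+1)Jw)$ contained in $[0,1]\setminus\Omega$. Then $1-|A|\le2\rho+3Jw\le3\rho$. Divide each block into $J$ cells of length $w$. Choose one cell uniformly and independently in each block, and let $S$ be their union. Thus $|S|=|A|/J$. Define
$$\delta=t|S|,\qquad r_0=r_*,\qquad r_S=r_*-\delta+tI_S.$$
Then B4 and (i) hold. Moreover, $\delta\le\|tI_S\|_a\le\kappa C_1$. Since $a\alpha\le1$,
$$\|r_S(\cdot+u)-r_S\|_a^a\le2t^a|S|\min\{1,|u|/w\}\le2(\kappa C_1)^a|u|^{a\alpha}.$$
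All these functions are constant on $\Omega$, so they belong to $\mathcal F$ for small $\kappa$.

- **The noise laws.** With $\pi_0=T^{-q}/2$, put
$$P=(1-\pi_0)\delta_0+\pi_0N(0,2t),\qquad P'=P*N(0,t),\qquad P_0=(1-|S|)P+|S|P',$$
where $\delta_0$ is the unit mass at zero. The laws $P_0$ and $P*N(0,\delta)$ are symmetric and have the same second moment $v=2\pi_0t+\delta\lesssim\kappa$. Their $q$th absolute moments are $O(\kappa^{q/2})$, because $|S|T^q\le1$.

  Let $\nu$ be uniform on the two points $\pm\sqrt{\sigma^2-v}$. We pair $r_0$ with the noise law $P_0*\nu$, and every $r_S$ with $P*N(0,\delta)*\nu$. Then B5 holds. For small $\kappa$, B3 follows from Minkowski's inequality.

- **The divergences.** Given $X_1=x$, the response has law $P_0*N(0,r_*)*\nu$ under $Q_0$. Under $Q_S$ its law is $P*N(0,tI_S(x))*N(0,r_*)*\nu$. Adding independent noise cannot increase a $\chi^2$-divergence, so we may remove the common factor $N(0,r_*)*\nu$. The likelihood ratio then becomes
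$$L_S(x,y)=1+(I_S(x)-|S|)\ell(y),\qquad \ell=\frac{d(P'-P)}{dP_0}.$$
We have $P_0\ge P/2$, and $P'$ is a mixture of $N(0,t)$ and $N(0,3t)$. By convexity and (7),
$$D:=\int\ell^2dP_0\le2\int\Big(\frac{dP'}{dP}\Big)^2dP\le\frac{2}{\pi_0}\cdot\frac2{\sqrt3}\le6T^q.$$

  Let $S'$ be an independent copy of $S$. Then $|S\cap S'|=wZ$, where $Z$ is binomial with mean $|A|/(J^2w)$. Since $\int\ell\,dP_0=0$,
$$0\le\iint L_SL_{S'}\,dP_0\,dx=1+D(wZ-|S|^2)\le1+Dw(Z-\mathbb EZ)+\frac{3\rho D}{J^2}.$$
Averaging over $S,S'$ gives (ii). For (iii), raise this inequality to the power $n$ before averaging. Use $1+x\le e^x$, and then the binomial bound
$$\mathbb Ee^{y(Z-\mathbb EZ)}\le e^{(e^y-1-y)\mathbb EZ}\le e^{y^2\mathbb EZ}\qquad(0\le y\le1)$$
with $y=nDw$. □

We can now give the lower bounds for arbitrary estimators.

**Theorem 1.** *For the parameters of Section 2,*
$$R_n(G_3)\gtrsim n^{-\frac s{2s+1}}+\varepsilon_n,\qquad R_n(G_2)\gtrsim n^{-\frac s{2s+1}}+\varepsilon_n+n^{-(1-\frac2q)}.$$

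**Remark 1.** The new term is $\varepsilon_n$. It is present even when both $\int r$ and $\mathbb EV_1^2$ are known. The term $n^{-(1-2/q)}$ is the familiar cost of estimating the mean of $Y_1^2$ from $q/2$ moments [17,18], and it does not tend to zero when $q=2$. The noise laws used for these two terms depend on $n$.

**Proof.** It is enough to take $p=1$. Since $R_n(G_2)\ge R_n(G_3)$, we treat the first two terms under $G_3$ and the last under $G_2$.

- **The local term.** Let $h=n^{-1/(2s+1)}$. Choose a smooth $\Gamma_0$ supported in $[-1,1]$ with $0\le\Gamma_0\le\Gamma_0(0)=1$. Put $\Gamma=h^s\Gamma_0((\cdot-x_0)/h)$ if $h\le\rho$, and $\Gamma=m^{-1/2}I_\Omega$ otherwise. In both cases,
$$\int\Gamma^2\lesssim\frac1n,\qquad\Gamma(x_0)-\int\Gamma\ge\frac34\max\{h^s,m^{-1/2}\}.$$
The supremum norm and total variation of $\Gamma$ are bounded, so $\|\Gamma(\cdot+u)-\Gamma\|_a^a\lesssim\min\{1,|u|\}$. Hence $r_*$ and $r_*+\kappa(\Gamma-\int\Gamma)$ belong to $\mathcal F$ for small $\kappa$.

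  Let $V_1$ be uniform on $\{\pm\sigma\}$. By removing $V_1$ and using (7), the $\chi^2$-divergence for one observation is $O(\kappa^2/n)$. Le Cam's inequality gives
$$R_n(G_3)\gtrsim n^{-\frac s{2s+1}}+m^{-1/2}.\tag{8}$$

- **The term $\varepsilon_n$.** If $T_n=1$, this is contained in (8). Otherwise, apply Lemma 1 with $T=T_n$, $w=w_n$ and $J=\lceil20/\gamma_n\rceil$. By (4), $J\ge T^q$ and we may take $C_1=1$. Also,
$$Jw\le21\rho^2m^{-1/2}\le\rho/3,\qquad6nT^qw=6\rho\le1.$$
The exponent in Lemma 1(iii) is at most $54/400$, so the divergence is less than $1/4$. Therefore $R_n(G_3)\gtrsim T_n^2/J\gtrsim\varepsilon_n$.

- **The last term.** Put $\delta=\kappa n^{2/q-1}$. Let $O$ equal $\pm\sqrt{4n\delta}$ with probability $1/(8n)$ each, and zero otherwise. Then $\mathbb EO^2=\delta$ and $\mathbb E|O|^q\lesssim\kappa^{q/2}$. Let $V'$ be uniform on $\{\pm\sqrt{\sigma^2-\delta}\}$ and $U'$ be standard normal, all independent. Compare
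$$r=0,\quad V_1=\sqrt\delta\,U'+V'\qquad\text{with}\qquad r=\delta,\quad V_1=O+V'.$$
Both satisfy $G_2$ for small $\kappa$. The samples can be coupled to agree unless one of the $n$ copies of $O$ is nonzero. This has probability at most $1/4$, so $R_n(G_2)\gtrsim\delta$. □

We call an estimator *linear* if it has the form $n^{-1}\sum_ih_0(X_i,Y_i)$, where $h_0$ is deterministic and may depend on $n$. This includes the linear wavelet estimators of [5,7] and their versions with truncated responses.

**Theorem 2.** *Let $\rho$ be fixed. Under $G_3$, every linear estimator $\hat r$ satisfies*
$$\sup\big\{\mathbb E|\hat r-r(x_0)|^2\big\}^{1/2}\gtrsim n^{-\beta(\frac1a-\alpha)}.$$

**Proof.** Put $b'=1/a-\alpha$, and apply Lemma 1 with
$$T=n^{b'/(4-qb')},\qquad J=\lceil(nT^q)^{1/2}\rceil,\qquad w=\rho/(3J).$$
Its conditions hold with $C_1=(3/\rho)^\alpha$, because $T^q\le n$ and $T^2J^{-b'}\le1$.

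Let $R<\infty$ be the maximal risk. The bias under $Q_0$ and under each $Q_S$ is at most $R$ in absolute value, and $\operatorname{Var}_{Q_0}h_0\le nR^2$. By the Cauchy–Schwarz inequality and Lemma 1(ii),
$$\delta\le2R+\Big|\int h_0\,d(\mathbb E_SQ_S-Q_0)\Big|\le2R+R\sqrt{18\rho nT^q/J^2}\lesssim R.$$
Finally, $\delta\gtrsim T^2/J\sim n^{-\beta(b')}$. □

## 4. Nonlinear Wavelet Estimator

This section shows that Theorem 1 is sharp. Assuming only $G_0$ and $r\in\mathcal F$, we estimate
$$\theta=r(x_0)-\int_0^1r=-\int_0^1z,\qquad z(x):=r(x)-r(x_0)\ge-L.$$
For convenience, the construction uses two independent samples $(X_i',Y_i')$ and $(X_i,Y_i)$, each of size $n$. It requires only $m\ge1$. The sample is split in the proof of Theorem 3.

Put $C_*=K^{2/q}+L$, $\lambda_0=\min\{1,1/(2C_*)\}$ and $C_\lambda(y)=\cos(\sqrt{2\lambda}\,y)$. Throughout, $0<\lambda\le\lambda_0$, so that $\lambda z\ge-1/2$. By B1 and B2,
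$$\mathbb E[C_\lambda(Y_1)\mid X_1=x]=\zeta(\lambda)e^{-\lambda z(x)},\qquad\zeta(\lambda):=e^{-\lambda r(x_0)}\,\mathbb EC_\lambda(V_1).\tag{9}$$
Since $0\le1-C_\lambda(y)\le\min\{2,\lambda y^2\}$, this conditional mean lies in $[1-C_*\lambda,1]\subseteq[1/2,1]$ for $x\in\Omega$. In particular, so does $\zeta(\lambda)$.

The first sample is used to estimate $\zeta$. Let $j$ be the least integer with $\ell_02^{-j}\le\min\{n^{-1/(2s+1)},\rho/2\}$. Let $\hat g(x)$ be the point of $[1/2,1]$ nearest to the wavelet estimator
$$\frac1n\sum_{i=1}^nC_{\lambda_0}(Y_i')\mathcal K_j(x,X_i').$$
With $\Omega'=[x_0-\rho/2,x_0+\rho/2]$, define
$$\hat z(x)=\frac1{\lambda_0}\ln\frac{\hat g(x_0)}{\hat g(x)},\qquad \hat\Psi(\lambda)=\frac1\rho\int_{\Omega'}e^{-\lambda\hat z(x)}dx,$$
$$\hat\Phi(\lambda)=1-\frac1m\sum_{i=1}^nI_{\Omega'}(X_i')\big(1-C_\lambda(Y_i')\big).$$
Let $\hat\zeta(\lambda)$ be the point of $[1-C_*\lambda,1]$ nearest to $\hat\Phi(\lambda)/\hat\Psi(\lambda)$.

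**Lemma 2.** *Put $\xi_\lambda=\zeta(\lambda)/\hat\zeta(\lambda)-1$ and $\eta_n=n^{-s/(2s+1)}+m^{-1/2}$. Then*
$$|\xi_\lambda|\le2C_*\lambda,\qquad\mathbb E|\xi_\lambda|\lesssim\lambda\eta_n+\lambda^{q/4}m^{-1/2}.$$

**Proof.** The first bound follows from the ranges of $\zeta$ and $\hat\zeta$.

By the chain rule, $g=\zeta(\lambda_0)e^{-\lambda_0z}$ satisfies (2) with another fixed constant in place of $L$. For $x\in\Omega'$, the kernel $\mathcal K_j(x,\cdot)$ is supported in $\Omega$. Taylor's formula, (6) and $|C_{\lambda_0}|\le1$ give
$$\mathbb E|\hat g(x)-g(x)|\lesssim2^{-js}+(2^j/n)^{1/2}\lesssim\eta_n.$$
The logarithm is Lipschitz on $[1/2,1]$, so $\mathbb E|\hat z(x)-z(x)|\lesssim\eta_n$ on $\Omega'$.

Let $\Psi(\lambda)=\rho^{-1}\int_{\Omega'}e^{-\lambda z}$. Both $|\lambda z|$ and $|\lambda\hat z|$ are at most $\ln2$ on $\Omega'$. Hence $\hat\Psi\ge1/2$ and $\mathbb E|\hat\Psi-\Psi|\lesssim\lambda\eta_n$.

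By (9), $\mathbb E\hat\Phi=\zeta\Psi$. Since $(1-C_\lambda(y))^2\lesssim\lambda^{q/2}|y|^q$ and $r\le L$ on $\Omega'$, we have $\operatorname{Var}\hat\Phi\lesssim\lambda^{q/2}/m$. The result follows from
$$|\xi_\lambda|\le2|\hat\zeta-\zeta|\le4|\hat\Phi-\zeta\Psi|+4|\hat\Psi-\Psi|.\qquad\square$$

Put $F(u)=1-e^{-u}$. Once $\zeta$ has been estimated, single observations estimate $\lambda^{-1}\int F(\lambda z)$. This tends to $\int z$ as $\lambda\to0$, but the variance may diverge. We therefore stop at a level $\Lambda$ and express the remainder through products of two values of $F$. These can be estimated from pairs of observations, in which two large additive errors rarely occur together.

Let $d=\lceil a\rceil$ and $\mathcal E(u)=-u\ln u-(1-u)\ln(1-u)$. The functions $1,u,\dots,u^{d-1},\mathcal E(u)$ are linearly independent on $(0,1)$. Their evaluation matrix is therefore invertible at some points $u_0,\dots,u_d\in(0,1)$. Thus there are real weights $c_l$ such that
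$$\sum_lc_l\mathcal E(u_l)=1,\qquad\sum_lc_lQ(u_l)=Q(1)\quad\text{for all polynomials }Q\text{ of degree}<d.\tag{10}$$
Put $v_l=1-u_l$ and
$$\omega(t)=\sum_lc_l\big(u_lI_{\{t\ge u_l\}}+v_lI_{\{t\ge v_l\}}\big).$$
This function is bounded and vanishes on $[0,t_0)$ for some $t_0\in(0,1)$.

For $0<w\le1/2$, let $k_w(x,x')=1/(2w)$ if the distance between $x$ and $x'$ modulo $1$ is at most $w$, and let $k_w(x,x')=0$ otherwise. This is a probability density on $[0,1]^2$ with uniform marginals.

**Lemma 3.** *Define*
$$\psi(\lambda)=\frac1\lambda\int_0^1F(\lambda z(x))\,dx,$$
$$\Pi(\lambda)=\sum_lc_l\iint k_w(x,x')F(u_l\lambda z(x))F(v_l\lambda z(x'))\,dx\,dx'.$$
*Then, for $0<\Lambda\le\lambda_0$,*
$$\Big|\int_0^\Lambda\omega(\lambda/\Lambda)\psi(\lambda)\frac{d\lambda}\lambda+\int_0^\Lambda\Pi(\lambda)\frac{d\lambda}{\lambda^2}-\int_0^1z\Big|\lesssim\Lambda^{a-1}w^{a\alpha}.$$

**Proof.** Since $|F(\lambda z)|\lesssim\lambda|z|$, we have $\psi(0+)=\int z$ and $|\Pi(\lambda)|\lesssim\lambda^2\|z\|_2^2$. In particular, the integrals exist.

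Fix $x,x'$, and put $H(u)=F(\lambda uz(x)+\lambda(1-u)z(x'))$. On $[0,1]$ we have $|H|\lesssim1$ and $|H^{(d)}|\lesssim(\lambda|r(x)-r(x')|)^d$. By Taylor's formula and (10),
$$\Big|H(1)-\sum_lc_lH(u_l)\Big|\lesssim\min\{1,\lambda|r(x)-r(x')|\}^d\le\lambda^a|r(x)-r(x')|^a.$$
By (3), the integral of the last expression against $k_w$ is $O(\lambda^aw^{a\alpha})$.

Now use the identity $F(y)F(y')=F(y)+F(y')-F(y+y')$. Since $\sum_lc_l=1$ and $k_w$ has uniform marginals,
$$\frac{\Pi(\lambda)}\lambda=\sum_lc_l\Big[u_l\big(\psi(u_l\lambda)-\psi(\lambda)\big)+v_l\big(\psi(v_l\lambda)-\psi(\lambda)\big)\Big]+O(\lambda^{a-1}w^{a\alpha}).\tag{11}$$
For $0<u<1$, a change of variables, as in Frullani's integral, gives
$$\int_\epsilon^\Lambda\big(\psi(u\lambda)-\psi(\lambda)\big)\frac{d\lambda}\lambda=\int_{u\epsilon}^\epsilon\psi(\lambda)\frac{d\lambda}\lambda-\int_{u\Lambda}^\Lambda\psi(\lambda)\frac{d\lambda}\lambda.$$
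As $\epsilon\to0$, the first term on the right tends to $\ln(1/u)\int z$. Integrate (11) against $d\lambda/\lambda$ over $(\epsilon,\Lambda)$ and let $\epsilon\to0$. The coefficient of $\int z$ is $\sum_lc_l\mathcal E(u_l)=1$, and the other integrals of $\psi$ combine to give the weight $-\omega(\lambda/\Lambda)$. □

We now define the estimator. Put $W_\lambda(y)=1-C_\lambda(y)/\hat\zeta(\lambda)$ and
$$h_1(y)=\int_0^\Lambda\omega(\lambda/\Lambda)W_\lambda(y)\frac{d\lambda}{\lambda^2},\qquad h_2(y,y')=\sum_lc_l\int_0^\Lambda W_{u_l\lambda}(y)W_{v_l\lambda}(y')\frac{d\lambda}{\lambda^2}.$$
Then set
$$\hat\theta=-\frac1n\sum_{i=1}^nh_1(Y_i)-\frac1{n(n-1)}\sum_{i\ne i'}k_w(X_i,X_{i'})h_2(Y_i,Y_{i'}).\tag{12}$$

Its variance is controlled by the following consequence of Hoeffding's formula [19].

**Hoeffding's variance bound.** If $Z_1,\dots,Z_n$ are independent and identically distributed and $H_{ii'}=H(Z_i,Z_{i'})$, then
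$$\operatorname{Var}\Big[\frac1{n(n-1)}\sum_{i\ne i'}H_{ii'}\Big]\lesssim\frac1n\sum_{i=1}^2\mathbb E\big[(\mathbb E[H_{12}\mid Z_i])^2\big]+\frac{\mathbb EH_{12}^2}{n^2}.$$

**Lemma 4.** *For $0<\Lambda\le\lambda_0$ and $0<w\le1/2$,*
$$\mathbb E|\hat\theta-\theta|\lesssim\eta_n+\frac{\Lambda^{q/4-1}}{\sqrt m}+\frac{\Lambda^{q/2-1}}{n\sqrt w}+\Lambda^{a-1}w^{a\alpha}.$$

**Proof.** Let $\mathbb E'$ and $\operatorname{Var}'$ be conditional on the first sample.

- **The stochastic term.** Write $\langle y\rangle=(1+y^2)^{1/2}$. The range of $\hat\zeta$ implies $|W_\lambda(y)|\lesssim\min\{1,\lambda\langle y\rangle^2\}$. Since $\omega$ vanishes on $[0,t_0)$,
$$|h_1(y)|\lesssim\Lambda^{q/4-1}\langle y\rangle^{q/2}.$$
Because $q\ge2$, we have $\lambda^{-2}\le\Lambda^{q/2-1}\lambda^{-1-q/2}$ on $(0,\Lambda]$. Because $q<4$,
$$\int_0^\infty\min\{1,\lambda\langle y\rangle^2\}^2\lambda^{-1-q/2}d\lambda\lesssim\langle y\rangle^q.$$
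The Cauchy–Schwarz inequality therefore yields
$$|h_2(y,y')|\lesssim\Lambda^{q/2-1}\langle y\rangle^{q/2}\langle y'\rangle^{q/2}.$$
These bounds also hold with absolute values inside the integrals, which justifies Fubini's theorem below.

  Put $\mu(x)=\mathbb E[\langle Y_1\rangle^q\mid X_1=x]\lesssim(1+r(x))^{q/2}$. As $a\ge q$,
$$\iint k_w(x,x')\mu(x)\mu(x')\,dx\,dx'\le\int\mu^2\lesssim1.\tag{13}$$
Let $H_{12}=k_w(X_1,X_2)h_2(Y_1,Y_2)$. From $k_w^2=k_w/(2w)$ and (13), we get $\mathbb E'H_{12}^2\lesssim\Lambda^{q-2}/w$. By Jensen's inequality,
$$\big(\mathbb E'[H_{12}\mid X_1,Y_1]\big)^2\lesssim\Lambda^{q-2}\langle Y_1\rangle^q\int k_w(X_1,x')\mu(x')\,dx'.$$
By (13), this has expectation $O(\Lambda^{q-2})$. The same holds when conditioning on $(X_2,Y_2)$. Since $\Lambda^{q-2}\le\Lambda^{q/2-2}$, Hoeffding's bound gives
$$\operatorname{Var}'\hat\theta\lesssim\frac{\Lambda^{q/2-2}}n+\frac{\Lambda^{q-2}}{n^2w}.\tag{14}$$

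- **The bias term.** By (9),
$$\mathbb E'[W_\lambda(Y_1)\mid X_1=x]=F(\lambda z(x))-\xi_\lambda e^{-\lambda z(x)}.$$
This differs from $F(\lambda z(x))$ by $O(|\xi_\lambda|)$. By the first bound in Lemma 2, both quantities are $O(\lambda(1+|z(x)|))$. Compare $-\mathbb E'\hat\theta$ with the two $\lambda$-integrals in Lemma 3, and use $\int|z|\lesssim1$. We obtain
$$|\mathbb E'\hat\theta-\theta|\lesssim\Lambda^{a-1}w^{a\alpha}+\int_{t_0\Lambda}^\Lambda|\xi_\lambda|\frac{d\lambda}{\lambda^2}+\sum_l\int_0^\Lambda\big(|\xi_{u_l\lambda}|+|\xi_{v_l\lambda}|\big)\frac{d\lambda}\lambda.$$
By Lemma 2, the second term has expectation $O(\eta_n+\Lambda^{q/4-1}m^{-1/2})$, and the third has expectation $O(\eta_n)$.

Combining this with (14) and $m\le n$ proves the lemma. □

The minimax rates now follow.

**Theorem 3.** *Let $s>0$, $1\le p<\infty$, $2\le q<4$, $q\le a<\infty$, $0\le\alpha\le1/(2a)$ and $64/n\le\rho\le1/8$. Then*
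$$R_n(G_1)\sim R_n(G_3)\sim n^{-\frac s{2s+1}}+\varepsilon_n,\tag{15}$$
$$R_n(G_2)\sim n^{-\frac s{2s+1}}+\varepsilon_n+n^{-(1-\frac2q)}.\tag{16}$$
*Under $G_0$ alone, (15) is also the minimax rate for $r(x_0)-\int r$. In particular, for $q=a=2$ and fixed $\rho$,*
$$R_n(G_1)\sim n^{-\frac s{2s+1}}+n^{-\frac{1+4\alpha}{3+4\alpha}},\qquad0\le\alpha\le\tfrac14.$$

**Remark 2.** Let $\rho$ be fixed and assume $G_1$. By (5), the rate $n^{-s/(2s+1)}$ of [7] is attainable if and only if
$$s(4-q)b\le2(1-b).$$
For $q=2$ and $\alpha=0$, this reads $s\le a-1$. Thus a ball of $L^2$ gives the rate $n^{-1/3}$ for every $s\ge1$. Uniformly bounded functions suffer no loss, since $a$ can be taken large. At $\alpha=1/(2a)$ there is no loss for any $s$, although $\mathcal F$ still contains unbounded functions.

**Remark 3.** For $q=a=2$ and fixed $\rho$, Theorem 2 limits linear estimators to the exponent $(1+2\alpha)/(3+2\alpha)$ in quadratic risk. Under $G_1$, they therefore lose a power of $n$ whenever $0<\alpha\le1/4$ and $s>(1+2\alpha)/(1-2\alpha)$.

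**Remark 4.** For small neighborhoods, distant spikes also matter when $\mathbb EV_1^2$ is known, as in [7]. Take $s=1$, $q=a=3$ and $\alpha=0$. Then (16) is of order $n^{-1/3}+(n\rho)^{-4/9}$. The usual rate requires $\rho\gtrsim n^{-1/4}$, which is much wider than the usual bandwidth $n^{-1/3}$.

**Proof.** All the lower bounds follow from Theorem 1, because $\theta=r(x_0)-r_*$ under $G_3$. It remains to prove the upper bounds.

- **For $p=1$.** Use (12) with $\Lambda=\lambda_0T_n^{-2}$ and $w=w_n$. By (4),
$$\frac{\Lambda^{q/4-1}}{\sqrt m}\sim\varepsilon_n,\qquad\frac{\Lambda^{q/2-1}}{n\sqrt w}\sim\frac{T_n^2}{mT_n^q\gamma_n}=\varepsilon_n,\qquad\Lambda^{a-1}w^{a\alpha}\lesssim T_n^2\gamma_n=\varepsilon_n.$$
Also $m^{-1/2}\le\varepsilon_n$. Hence Lemma 4 gives $\mathbb E|\hat\theta-\theta|\lesssim n^{-s/(2s+1)}+\varepsilon_n$.

  Under B4, estimate $r(x_0)$ by $\hat\theta+r_*$. Under B5, use $\hat\theta+\hat I$, where
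$$\hat I=\frac1n\sum_{i=1}^n\min\{Y_i^2,n^{2/q}\}-\sigma^2.$$
We have $\mathbb EY_1^2=\int r+\sigma^2$ and $\mathbb E|Y_1|^q\lesssim1$. As an estimator of $\int r$, $\hat I$ therefore has bias $O(n^{2/q-1})$ and variance $O(n^{4/q-2})$.

- **For general $p$ and a single sample.** Fix an integer $k>p$. Form $2(2k-1)$ disjoint subsamples of size $n'=\lfloor n/(4k-2)\rfloor$. If $n'\rho<1$, then $\varepsilon_n\gtrsim1$ and the estimator $0$ suffices.

  Otherwise, replacing $n$ by $n'$ with the same $\rho$ changes the rates only by constant factors. We obtain $2k-1$ independent estimators with mean absolute error at most $R$, where $R$ has the required order. If their median has error greater than $tR$, then so do at least $k$ of them. By Markov's inequality, this has probability at most $2^{2k-1}t^{-k}$. Integrating over $t$ shows that the median has $L^p$ risk $O(R)$.

The last assertion follows from (5) with $q=2$ and $b=1/2-2\alpha$. □

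## 5. Conclusions

This paper gives matching pointwise bounds for model (1) with uniform design, normal multiplicative noise and independent additive noise having $2\le q<4$ moments. Local smoothness alone does not determine the rate for $r(x_0)-\int r$, or for $r(x_0)$ when $\int r$ is known. Narrow spikes far from $x_0$ can be confused with large additive errors, and their cost is exactly of order $\varepsilon_n$. On a fixed neighborhood, the exponent of this cost depends on the global class only through $1/a-2\alpha$.

Two questions are left open. The estimator depends on the parameters of the class, and we have not studied adaptation. The range $a<q$, where the variance bound (13) may fail, is not covered.
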